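# A SHORT PROOF OF THE ERROR BOUND FOR SPARSE AND LOW-RANK MATRIX QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* This note concerns the error bound of Lu, Zhu and Lian (2023) for quantile regression with a matrix covariate, penalized by the nuclear norm and the entry-wise $\ell_1$ norm. We give a short, self-contained proof. Subtracting a quarter of the penalty from the empirical process makes the mean of its supremum exponentially small, so Markov's inequality suffices. The proof needs no bound on the score, no concentration inequality for the empirical process, and no peeling. We also show that the constant in the simplified rate stated with the original bound must depend on the ratio of the two tuning parameters, and we determine this dependence.

*Key words and phrases:* Contraction inequality, dual norm, matrix regression, offset process, penalization.

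## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) describes how covariates affect any chosen part of the distribution of a response. When the covariate is a matrix, the number of coefficients is large, and one looks for a coefficient matrix that is sparse, of low rank, or both. Lu, Zhu and Lian (2023) added a nuclear norm and an $\ell_1$ norm to the check loss, and their Theorem 1 bounds the Frobenius error of the resulting estimator.

The main difficulty in proving such a bound is that the random part of the check loss is not linear in the parameter. One approach has two stochastic stages. A bound on the score places the error in a restricted set, and a tail bound for the empirical process is then proved on that set; see Lemmas 3 and 5 of Belloni and Chernozhukov (2011). Lu, Zhu and Lian (2023), following Negahban et al. (2012), also first place the error in a restricted set. (This description is based on their main text; we have not consulted their supplement.)

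A second approach, developed for general Lipschitz losses, compares the empirical process directly with the penalty. Concentration on balls is combined with peeling over their radii in van de Geer (2013), Elsener and van de Geer (2018), and Alquier, Cottet and Lecué (2019). Convexity can replace the peeling, as in van de Geer (2008) and Chinot, Lecué and Lerasle (2020), whose arguments are the simplest we know. However, these arguments still use a deviation inequality for the supremum of an empirical process. They also assume curvature of the risk in directions outside the restricted set, which the theorem considered here does not provide.

We prove the theorem by bounding the mean of one nonnegative random variable, namely the supremum of the empirical process *minus a quarter of the penalty*. Without the subtracted term, the usual bound on the mean has the same order as the level that must not be exceeded. Markov's inequality then gives only a constant failure probability, which is why a deviation inequality is needed. With the subtracted term, the contraction argument produces a supremum that is exactly zero unless the dual norm of a Rademacher average is unusually large. The mean is therefore exponentially small. Thus the score bound, the deviation inequality, and the peeling are all removed. The only empirical process fact left is a comparison of two expectations, which we prove in one display.

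The ingredients have earlier sources. The comparison combines symmetrization with the contraction principle of Ledoux and Talagrand (1991). We use the elementary argument of Meir and Zhang (2003), which allows an additive term in the supremum; see also Maurer (2016). Negative terms inside a supremum are familiar from model selection (Barron, Birgé and Massart (1999)), and Liang, Rakhlin and Sridharan (2015) used a quadratic offset to localize least squares. Our deterministic step is the usual convexity and decomposability calculation (van de Geer (2008); Negahban et al. (2012)). The contribution here is to carry the penalty itself through the contraction step, so that a first moment gives the whole theorem.

Section 2 fixes the model and notation, and Section 3 states the results. Section 4 gives an example concerning the constant in the simplified rate, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the note.

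## 2. Matrix Quantile Regression

### 2.1. Model and estimator

Let $(y_i,\mathbf Z_i)$, for $i=1,\ldots,n$, be independent copies of $(y,\mathbf Z)\in\mathbb R\times\mathbb R^{d_1\times d_2}$, and put $p=d_1d_2$. For a given $\tau\in(0,1)$, the conditional $\tau$th quantile of the response is assumed to be

$$Q_\tau(y|\mathbf Z)=\langle\mathbf B,\mathbf Z\rangle=\operatorname{tr}(\mathbf B^\top\mathbf Z),\tag{2.1}$$

where $\mathbf B$ has rank $r$ and $s$ nonzero entries. With $\rho_\tau(u)=u(\tau-I\{u<0\})$, the estimator $\widehat{\mathbf B}$ is any minimizer over $\mathbf A$ of

$$\frac1n\sum_{i=1}^n\rho_\tau(y_i-\langle\mathbf A,\mathbf Z_i\rangle)+\mathcal R(\mathbf A),\qquad \mathcal R(\mathbf A)=\lambda_1\|\mathbf A\|_*+\lambda_2\|\mathbf A\|_1.\tag{2.2}$$

Here $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_1$ is the entry-wise $\ell_1$ norm, $\lambda_1=\lambda\alpha$, and $\lambda_2=\lambda(1-\alpha)$, with $\lambda>0$ and $\alpha\in[0,1]$. Because $\|\mathbf A\|_F\le\|\mathbf A\|_*\le\|\mathbf A\|_1\le\sqrt p\|\mathbf A\|_F$, we have

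$$\lambda\|\mathbf A\|_F\le\lambda\|\mathbf A\|_*\le\mathcal R(\mathbf A)\le\lambda\sqrt p\,\|\mathbf A\|_F.\tag{2.3}$$

### 2.2. Excess loss

Write $\varepsilon_i=y_i-\langle\mathbf B,\mathbf Z_i\rangle$, and define

$$L_n(\mathbf\Delta)=\frac1n\sum_{i=1}^n\{\rho_\tau(\varepsilon_i-\langle\mathbf\Delta,\mathbf Z_i\rangle)-\rho_\tau(\varepsilon_i)\},\qquad L(\mathbf\Delta)=EL_n(\mathbf\Delta).$$

The check loss is 1-Lipschitz, so $L$ is finite whenever $\mathbf Z$ is integrable. By convexity, $\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)$ is at least $t(I\{\varepsilon\le0\}-\tau)$ for $t\ge0$, and at least $t(I\{\varepsilon<0\}-\tau)$ for $t\le0$. Model (2.1) gives $P(\varepsilon_i<0|\mathbf Z_i)\le\tau\le P(\varepsilon_i\le0|\mathbf Z_i)$. This yields the familiar fact that

$$L(\mathbf\Delta)\ge0\quad\text{for all }\mathbf\Delta.\tag{2.4}$$

## 3. Theoretical Properties

We first recall how the penalty decomposes. Let $\mathbf P$ and $\mathbf Q$ be the orthogonal projections onto the column and row spaces of $\mathbf B$, and put

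$$\mathbf\Delta''=(\mathbf I-\mathbf P)\mathbf\Delta(\mathbf I-\mathbf Q),\qquad \mathbf\Delta'=\mathbf\Delta-\mathbf\Delta''=\mathbf P\mathbf\Delta+(\mathbf I-\mathbf P)\mathbf\Delta\mathbf Q.$$

Let $\mathbf\Delta_{\mathcal S}$ agree with $\mathbf\Delta$ on the support of $\mathbf B$ and vanish elsewhere, and let $\mathbf\Delta_{\mathcal S^\perp}=\mathbf\Delta-\mathbf\Delta_{\mathcal S}$. Define

$$\mathcal R_{\rm in}(\mathbf\Delta)=\lambda_1\|\mathbf\Delta'\|_*+\lambda_2\|\mathbf\Delta_{\mathcal S}\|_1,\qquad \mathcal R_{\rm out}(\mathbf\Delta)=\lambda_1\|\mathbf\Delta''\|_*+\lambda_2\|\mathbf\Delta_{\mathcal S^\perp}\|_1.$$

Orthogonality of the row and column spaces gives $\|\mathbf B+\mathbf\Delta''\|_*=\|\mathbf B\|_*+\|\mathbf\Delta''\|_*$. Disjointness of the supports gives $\|\mathbf B+\mathbf\Delta_{\mathcal S^\perp}\|_1=\|\mathbf B\|_1+\|\mathbf\Delta_{\mathcal S^\perp}\|_1$. Hence, by the triangle inequality,

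$$\mathcal R(\mathbf B+\mathbf\Delta)-\mathcal R(\mathbf B)\ge\mathcal R_{\rm out}(\mathbf\Delta)-\mathcal R_{\rm in}(\mathbf\Delta),\qquad \mathcal R(\mathbf\Delta)\le\mathcal R_{\rm out}(\mathbf\Delta)+\mathcal R_{\rm in}(\mathbf\Delta).\tag{3.1}$$

Both $\mathbf\Delta'$ and $\mathbf\Delta_{\mathcal S}$ are orthogonal projections of $\mathbf\Delta$. The first has rank at most $2r$, and the second has at most $s$ nonzero entries. The Cauchy–Schwarz inequality therefore gives

$$\mathcal R_{\rm in}(\mathbf\Delta)\le2\eta\|\mathbf\Delta\|_F,\qquad\text{where }\eta=\lambda\{\alpha\sqrt r+(1-\alpha)\sqrt s\}.\tag{3.2}$$

The restricted set is $\mathbb C=\{\mathbf\Delta:\mathcal R_{\rm out}(\mathbf\Delta)\le3\mathcal R_{\rm in}(\mathbf\Delta)\}$. The conditions of Lu, Zhu and Lian (2023) are as follows, where $K$ and $c_1$ are positive constants.

C1. The second moment matrix of $\operatorname{vec}(\mathbf Z)$ is nonsingular and has bounded eigenvalues.

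C2. $Ee^{t\langle\mathbf A,\mathbf Z\rangle}\le e^{Kt^2}$ whenever $\|\mathbf A\|_F=1$ and $t>0$.

C3. $L(\mathbf\Delta)\ge c_1(\|\mathbf\Delta\|_F^2\wedge\|\mathbf\Delta\|_F)$ for every $\mathbf\Delta\in\mathbb C$.

We do not use C1. Put $a_n=\sqrt{(d_1+d_2)/n}$, $b_n=\sqrt{\log p/n}$, and

$$\lambda_*=\min\Big\{\frac{a_n}{\alpha},\frac{b_n}{1-\alpha}\Big\},\qquad \omega_n=\min\Big\{a_n\sqrt r+\frac{1-\alpha}{\alpha}b_n\sqrt s,\ \frac{\alpha}{1-\alpha}a_n\sqrt r+b_n\sqrt s\Big\}.$$

An entry with a zero denominator is omitted from a minimum. Let $\kappa_\alpha=\max\{1,\alpha/(1-\alpha)\}$ for $\alpha<1$, and let $\kappa_1=1$. All of $d_1,d_2,r,s,\lambda$, and $\alpha$ may vary with $n$.

**Theorem 1** (Lu, Zhu and Lian (2023))**.** *Assume* (2.1), C2, *and* C3, *and let $p\to\infty$. Suppose that $\lambda\ge64\sqrt K\lambda_*$ and $\eta\to0$. Then, with probability tending to one,*

$$\|\widehat{\mathbf B}-\mathbf B\|_F\le\frac3{c_1}\lambda\{\alpha\sqrt r+(1-\alpha)\sqrt s\}.\tag{3.3}$$

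*If also $\lambda\le C\lambda_*$, then on the same event,*

$$\|\widehat{\mathbf B}-\mathbf B\|_F\le\frac{3C}{c_1}\,\kappa_\alpha\,\omega_n.\tag{3.4}$$

Inequality (3.3) is the main bound of the original theorem, with a constant that does not depend on $\alpha$. Inequality (3.4) gives its simplified rate $O(\omega_n)$ for every fixed $\alpha\in[0,1]$, and uniformly over $\alpha$ bounded away from one. The original statement does not display the factor $\kappa_\alpha$. Section 4 shows that (3.4) is false if this factor is replaced by a constant independent of $\alpha$.

We obtain Theorem 1 from a finite-sample statement.

**Theorem 2.** *Assume* (2.1), C2, *and* C3. *If $3\eta<c_1$, then*

$$P\Big(\|\widehat{\mathbf B}-\mathbf B\|_F>\frac{3\eta}{c_1}\Big)\le\sqrt p\,\min\Big\{9^{d_1+d_2}e^{-n\lambda^2/(1024K)},\ 2p\,e^{-n\lambda_2^2/(256K)}\Big\}.\tag{3.5}$$

**Remark 1.** The condition $p\to\infty$ expresses the high-dimensional setting of the original theorem. For bounded $p$, (3.5) gives the same conclusions provided that $n\lambda^2\to\infty$. Some such condition is needed for the probability to tend to one. For example, take $p=1$, $\mathbf B=0$, $\tau=1/2$, and $\lambda=C/\sqrt n$, with $\mathbf Z$ a random sign and $y$ an independent standard normal variable. Then (3.3) asserts that $\widehat{\mathbf B}=0$. This requires $|\sum_i\mathbf Z_i\operatorname{sign}(y_i)|\le2C\sqrt n$, an event whose limiting probability is less than one.

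**Remark 2.** In quadratic regression, $\mathbf Z=\tilde{\mathbf x}\tilde{\mathbf x}^\top$ with $\tilde{\mathbf x}=(1,\mathbf x^\top)^\top$. Condition C2 forces $E\mathbf Z=0$, so it excludes this design. Our proof still applies. Suppose that $E\exp\{(\mathbf u^\top\tilde{\mathbf x})^2/M\}\le2$ for all unit vectors $\mathbf u$, and that $\lambda\le16M$. Let $\mathbf B$ be symmetric, and restrict both (2.2) and C3 to symmetric matrices. Then Theorems 1 and 2 hold without C2, with $K=M^2$.

## 4. A Gaussian Example

Let $d_1=d_2=d=\lfloor n^{1/4}\rfloor$ and $\tau=1/2$. Let the entries of $\mathbf Z_i$ and the error $\varepsilon_i$ be independent standard normal variables. Take $\mathbf B$ to be the matrix of ones, so that $r=1$ and $s=d^2$.

**Proposition 1.** *In this model, let $\lambda=C_0\lambda_*$ for any constant $C_0>0$, and suppose that $1\le\alpha/(1-\alpha)\le\sqrt{d/\log d}$. Then* C1–C3 *hold, $\eta\to0$, and, with probability tending to one,*

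$$\|\widehat{\mathbf B}-\mathbf B\|_F\ge\frac{C_0}{8}\,\kappa_\alpha\,\omega_n.$$

Thus the factor $\kappa_\alpha$ in (3.4) has the correct order. In particular, when $\alpha/(1-\alpha)=\sqrt{d/\log d}$, the ratio of the error to $\omega_n$ diverges. The cause is the bias of the $\ell_1$ penalty, which shrinks all $d^2$ entries and is not removed by adding the nuclear norm.

## 5. Conclusion

The error bound for sparse and low-rank matrix quantile regression follows from a first moment calculation, once part of the penalty is kept inside the supremum. The argument covers the full range of tuning parameters, assumes curvature only on the restricted set, and gives explicit constants. Apart from C3, it uses the check loss only through convexity, the Lipschitz property, and (2.4).

## Supplementary Material

### S1. Proofs of Theorems 1 and 2

Let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs, independent of the data, and put $\mathbf G=n^{-1}\sum_i\sigma_i\mathbf Z_i$. The following lemma merges symmetrization with the argument of Meir and Zhang (2003).

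**Lemma 1.** *Suppose that $\mathbf Z$ is integrable. For a compact set $T$ of matrices and a nonrandom continuous function $h$ on $T$,*

$$E\sup_{\mathbf\Delta\in T}\{h(\mathbf\Delta)+L(\mathbf\Delta)-L_n(\mathbf\Delta)\}\le E\sup_{\mathbf\Delta\in T}\{h(\mathbf\Delta)+2\langle\mathbf G,\mathbf\Delta\rangle\}.$$

**Proof.** Write $L_n=\sum_if_i$, where $f_i$ is the contribution of the $i$th observation, and let $g_i(\mathbf\Delta)=\langle\mathbf\Delta,\mathbf Z_i\rangle/n$. The Lipschitz property gives $|f_i(\mathbf\Delta)-f_i(\mathbf\Gamma)|\le|g_i(\mathbf\Delta-\mathbf\Gamma)|$. Fix $i$, drop it from the notation, and let $(\tilde f,\tilde g)$ be an independent copy of $(f,g)$. With all suprema taken over $T$,

$$\begin{aligned}
E\sup(h+Ef-f)&\le E\sup(h+\tilde f-f)\\
&=\tfrac12E\sup_{\mathbf\Delta,\mathbf\Gamma}\{(h+\tilde f-f)(\mathbf\Delta)+(h+f-\tilde f)(\mathbf\Gamma)\}\\
&\le\tfrac12E\sup_{\mathbf\Delta,\mathbf\Gamma}\{h(\mathbf\Delta)+h(\mathbf\Gamma)+|\tilde g(\mathbf\Delta-\mathbf\Gamma)|+|g(\mathbf\Delta-\mathbf\Gamma)|\}\\
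&\le\tfrac12E\sup_{\mathbf\Delta,\mathbf\Gamma}\{h(\mathbf\Delta)+h(\mathbf\Gamma)+2|g(\mathbf\Delta-\mathbf\Gamma)|\}\\
&=E\sup(h+2\sigma g).
\end{aligned}$$

The first three lines use Jensen's inequality, the exchangeability of $f$ and $\tilde f$, and the Lipschitz property, in that order. The fourth bounds the supremum of an average by the average of two identically distributed suprema. In the fifth, symmetry in $\mathbf\Delta$ and $\mathbf\Gamma$ allows us to drop the absolute value.

Now replace $Ef_i-f_i$ by $2\sigma_ig_i$ for $i=1,\ldots,n$ in turn. At each step, condition on the variables with other indices and absorb their terms into $h$. $\square$

**Proof of Theorem 2.** Fix $\delta\in(3\eta/c_1,1]$, let $T=\{\mathbf\Delta:\|\mathbf\Delta\|_F\le\delta\}$, and define

$$W=\sup_{\mathbf\Delta\in T}\Big\{L(\mathbf\Delta)-L_n(\mathbf\Delta)-\frac14\mathcal R(\mathbf\Delta)\Big\}.$$

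Taking $\mathbf\Delta=0$ shows that $W\ge0$.

*Step 1: A large error makes $W$ large.* Suppose that $\|\widehat{\mathbf B}-\mathbf B\|_F\ge\delta$. The convex function $L_n(\mathbf\Delta)+\mathcal R(\mathbf B+\mathbf\Delta)-\mathcal R(\mathbf B)$ vanishes at zero and is nonpositive at $\widehat{\mathbf B}-\mathbf B$. It is therefore nonpositive at some $\mathbf\Delta$ with $\|\mathbf\Delta\|_F=\delta$. At this point, (3.1) gives

$$L(\mathbf\Delta)-L_n(\mathbf\Delta)-\frac12\mathcal R(\mathbf\Delta)\ge L(\mathbf\Delta)+\frac12\{\mathcal R_{\rm out}(\mathbf\Delta)-3\mathcal R_{\rm in}(\mathbf\Delta)\}.$$

The right-hand side is nonnegative. For $\mathbf\Delta\notin\mathbb C$, this follows from (2.4). For $\mathbf\Delta\in\mathbb C$, it follows from C3 and (3.2), because $L(\mathbf\Delta)\ge c_1\delta^2\ge3\eta\delta\ge\frac32\mathcal R_{\rm in}(\mathbf\Delta)$. Hence $W\ge\mathcal R(\mathbf\Delta)/4\ge\lambda\delta/4$.

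*Step 2: Markov's inequality.* Let $\mathcal R^*$ be the dual norm of $\mathcal R$. By Step 1 and Lemma 1 with $h=-\mathcal R/4$,

$$P(\|\widehat{\mathbf B}-\mathbf B\|_F\ge\delta)\le\frac{4EW}{\lambda\delta}\le\frac1{\lambda\delta}E\sup_{\mathbf\Delta\in T}\{8\langle\mathbf G,\mathbf\Delta\rangle-\mathcal R(\mathbf\Delta)\}\le\sqrt p\,E\{8\mathcal R^*(\mathbf G)-1\}_+.\tag{S.1}$$

The last inequality uses $\langle\mathbf G,\mathbf\Delta\rangle\le\mathcal R^*(\mathbf G)\mathcal R(\mathbf\Delta)$ and (2.3).

*Step 3: The dual norm.* There is a nonrandom set $\mathcal A$ of at most $m$ matrices, each of unit Frobenius norm, such that $\mathcal R^*(\mathbf G)\le\mu^{-1}\max_{\mathbf A\in\mathcal A}\langle\mathbf G,\mathbf A\rangle$, for either of the following choices of $(m,\mu)$.

(i) $(m,\mu)=(2p,\lambda_2)$, if $\lambda_2>0$. Use $\mathcal R\ge\lambda_2\|\cdot\|_1$ and the signed coordinate matrices $\pm\mathbf e_j\mathbf e_k^\top$.

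(ii) $(m,\mu)=(9^{d_1+d_2},\lambda/2)$. By (2.3), $\mathcal R^*(\mathbf G)\le\|\mathbf G\|_{\rm op}/\lambda$, and we apply the usual net argument (Vershynin (2018, Chapter 4)). Take the matrices $\mathbf u\mathbf v^\top$, where $\mathbf u$ and $\mathbf v$ range over maximal $1/4$-separated subsets of the two unit spheres. Comparing volumes bounds the sizes of these subsets by $9^{d_1}$ and $9^{d_2}$. Approximating the leading singular vectors of $\mathbf G$ within $1/4$ gives $\max\mathbf u^\top\mathbf G\mathbf v\ge\|\mathbf G\|_{\rm op}/2$.

Put $\theta=n\mu^2/(128K)$, so that the two bounds claimed in (3.5) both have the form $\sqrt p\,me^{-\theta/2}$. This exceeds one if $\theta<1$, so assume that $\theta\ge1$. Then $x_+\le e^{\theta x}$ for all real $x$. By independence and C2, applied to $\pm\mathbf A$,

$$E\{8\mathcal R^*(\mathbf G)-1\}_+\le\sum_{\mathbf A\in\mathcal A}Ee^{8\theta\langle\mathbf G,\mathbf A\rangle/\mu-\theta}\le m\exp\Big(\frac{64K\theta^2}{n\mu^2}-\theta\Big)=me^{-\theta/2}.\tag{S.2}$$

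Substitute this into (S.1), and let $\delta$ decrease to $3\eta/c_1$. $\square$

**Proof of Theorem 1.** For large $n$, we have $3\eta<c_1$ and $p\ge2$. The condition on $\lambda$ implies that $n\lambda^2\ge4096K(d_1+d_2)$ or $n\lambda_2^2\ge4096K\log p$. The right-hand side of (3.5) is then at most $\sqrt p\,(9e^{-4})^{d_1+d_2}$ or $2p^{-14}$, respectively. Both are at most $1/p$, which proves (3.3).

For (3.4), let $0<\alpha<1$. Because $b_n\le a_n$,

$$\lambda_*\{\alpha\sqrt r+(1-\alpha)\sqrt s\}\le\frac{\alpha}{1-\alpha}a_n\sqrt r+b_n\sqrt s=\kappa_\alpha\omega_n.$$

The equality holds because the first entry in the definition of $\omega_n$ is $(1-\alpha)/\alpha$ times the second. For $\alpha\in\{0,1\}$, the left-hand side equals $\omega_n$. $\square$

### S2. Proofs of the complementary results

These results are not used in the proofs of Theorems 1 and 2.

**Proof of Proposition 1.** Conditions C1 and C2 hold, the latter with $K=1/2$. Because $\varepsilon_i-\langle\mathbf\Delta,\mathbf Z_i\rangle$ is centered normal with variance $1+\|\mathbf\Delta\|_F^2$,

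$$L(\mathbf\Delta)=\frac{(1+\|\mathbf\Delta\|_F^2)^{1/2}-1}{\sqrt{2\pi}}.$$

Thus C3 holds with $c_1=1/7$, and $L(\mathbf\Delta)\le\|\mathbf\Delta\|_F^2/5$.

Since $a_n/b_n=\sqrt{d/\log d}\ge\kappa_\alpha$, we have $\lambda_2=C_0b_n$ and $\lambda_1=\kappa_\alpha\lambda_2$. Put $\gamma=\lambda_2d$. Then $\gamma\to0$, $\lambda_1=o(\gamma)$, and $d^2/n=o(\gamma^2)$. In particular, $\eta=\lambda_1+\gamma\to0$. For $d\ge3$, we also have $\kappa_\alpha\omega_n=\kappa_\alpha a_n+b_nd\le2b_nd=2\gamma/C_0$. It remains to show that the error is at least $\gamma/4$.

Let $F(\mathbf\Delta)=L_n(\mathbf\Delta)+\mathcal R(\mathbf B+\mathbf\Delta)-\mathcal R(\mathbf B)$, and let $\mathbf\Delta_0=-\lambda_2\mathbf B$, so that $\|\mathbf\Delta_0\|_F=\gamma$. For large $n$,

$$\mathcal R(\mathbf B+\mathbf\Delta_0)-\mathcal R(\mathbf B)=-\lambda_2\mathcal R(\mathbf B)\le-\gamma^2.$$

The variable $L_n(\mathbf\Delta_0)$ has mean at most $\gamma^2/5$ and variance at most $\gamma^2/(4n)=o(\gamma^4)$. By Chebyshev's inequality, with probability tending to one,

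$$F(\widehat{\mathbf B}-\mathbf B)\le F(\mathbf\Delta_0)\le-\gamma^2/2.\tag{S.3}$$

In the other direction, convexity gives $L_n(\mathbf\Delta)\ge-\langle\mathbf H,\mathbf\Delta\rangle$, where $\mathbf H=(2n)^{-1}\sum_i\operatorname{sign}(\varepsilon_i)\mathbf Z_i$ and $E\|\mathbf H\|_F^2=d^2/(4n)=o(\gamma^2)$. Because $\mathbf B$ has rank one, $\|\mathbf B+\mathbf\Delta\|_*\ge\|\mathbf B+\mathbf\Delta\|_F\ge\|\mathbf B\|_*-\|\mathbf\Delta\|_F$. In addition, $\|\mathbf B+\mathbf\Delta\|_1\ge\|\mathbf B\|_1-d\|\mathbf\Delta\|_F$. Hence, with probability tending to one,

$$F(\mathbf\Delta)\ge-(\|\mathbf H\|_F+\lambda_1+\gamma)\|\mathbf\Delta\|_F\ge-2\gamma\|\mathbf\Delta\|_F\quad\text{for all }\mathbf\Delta.$$

Together with (S.3), this gives $\|\widehat{\mathbf B}-\mathbf B\|_F\ge\gamma/4$. $\square$

**Proof of Remark 2.** Restrict $T$ to symmetric matrices. Apart from integrability, C2 enters only in (S.2). There we need $E\cosh(t\xi)\le e^{Kt^2}$ for $\xi=\mathbf u^\top\mathbf Z\mathbf v$, with $\mathbf u$ and $\mathbf v$ unit vectors, at $t=8\theta/(n\mu)=\mu/(16K)$. If $K=M^2$ and $\lambda\le16M$, then $t\le1/M$. Since $2|\xi|\le(\mathbf u^\top\tilde{\mathbf x})^2+(\mathbf v^\top\tilde{\mathbf x})^2$, the Cauchy–Schwarz inequality gives $Ee^{|\xi|/M}\le2$. Comparing power series,

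$$E\cosh(t\xi)\le1+t^2M^2\{E\cosh(\xi/M)-1\}\le e^{M^2t^2}.\qquad\square$$
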